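\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\new}{\reflectbox{\ensuremath{\mathsf{N}}}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\fix}{\curlywedge}
\newcommand{\supp}{\mathtt{supp}}
\newcommand{\gen}{\mathtt{gen}}
\newcommand{\inp}{\mathtt{in}}
\newcommand{\dep}{\mathtt{dep}}
\newcommand{\acl}{\mathtt{acl}}
\newcommand{\Nom}{\mathsf{Nom}}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\vac}{[\,]}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Decidability Dichotomy for Nominal Equational Problems\\ Modulo First-Order Axioms}
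\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nominal equational problem is a first-order formula over equality, freshness and permutation fixed-point constraints, interpreted in ground terms with binders modulo $\alpha$-equivalence and equational axioms. We allow arbitrary alternation of term quantifiers and a test for being an atom; atoms are constants or are bound by the $\new$-quantifier. We characterise decidability for every non-trivial set of first-order axioms over a finite signature. The criterion concerns free algebras without binding operations, whose generators are permuted by a finite group. If a single formula can recover unboundedly many generators from one tuple of such an algebra, then true arithmetic reduces to the nominal problems. Otherwise, the nominal problems are Turing equivalent to the binder-free ones. From a combination form of this result we obtain decidability modulo any disjoint union of commutativity, abelian groups and exclusive or, with free symbols. We also show that a variety of commutative monoids has decidable nominal problems exactly when it consists of groups.
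\end{abstract}

\section{Introduction}

Nominal terms~\cite{UPG} extend first-order terms with \emph{atoms}, \emph{abstraction} and atom \emph{permutations}, so that languages with binders can be treated algebraically. Unification, disunification and complement problems for such languages all ask whether a first-order formula holds in the algebra of ground terms. These formulas are called \emph{nominal equational problems}.

Without binders, equational problems are decidable in the absence of axioms~\cite{Malcev,CL} and modulo shallow axioms such as Commutativity (C)~\cite{CHJ}. They are undecidable modulo Associativity (A)~\cite{Quine}, and modulo AC in the presence of free symbols~\cite{Treinen}. The combination method of Baader and Schulz~\cite{BS} applies to positive formulas. With binders, Ayala-Rinc\'on, Fern\'andez, Nantes-Sobrinho and Vale~\cite{NEP} solve problems with quantifier prefix $\exists^*\forall^*$ when there are no axioms.

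Axioms change the meaning of the \emph{fixed-point constraint} $\pi\fix X$, which states that $\pi\cdot X=X$. Without axioms it says that the atoms moved by $\pi$ are fresh for $X$. Modulo C, the constraint $(a\ b)\fix X$ also has the solution $a+b$, and infinitely many others that are independent of it~\cite{CUnif,AFN}. Caires-Santos, Fern\'andez and Nantes-Sobrinho~\cite{CFN} explained this semantically: the usual rules for fixed-point constraints are sound for \emph{strong} nominal sets, and ground terms modulo C do not form one. The goal they set for this semantics is to solve nominal equational problems modulo associative and commutative axioms. They have since obtained a complete calculus and a finitary unification algorithm modulo C~\cite{CFN2}. We know of no published decision procedure for nominal problems with quantifier alternation modulo C, or modulo a non-trivial theory with an AC symbol.

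In this paper we determine when that goal can be reached for unrestricted quantification. Abstractions behave like new generators of the free algebra of the theory. So a binder feeds every element back into the algebra as a generator, and we show that the effect of this feedback depends on one property of the binder-free algebra, which we call \emph{tameness}.

Our contributions are the following. Throughout, signatures are finite and axioms contain no atoms or binders.
\begin{enumerate}
\item A dichotomy for all non-trivial theories (Theorem~\ref{thm:main}). For a tame theory, nominal problems are Turing equivalent to binder-free problems. For any other theory, true arithmetic reduces to them.
\item A combination theorem for disjoint unions with tame components, valid for formulas with negation and arbitrary quantifiers (Theorem~\ref{thm:transfer}).
\item Decidability modulo every disjoint union of free symbols, commutative or other argument-permuting symbols, and modules over finitely generated commutative rings (Theorem~\ref{thm:app}). The last class includes abelian groups and exclusive or.
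\item A classification of the theories of one AC symbol with a unit: nominal problems are decidable if and only if the theory entails $nX=0$ for some $n\geq1$ (Corollary~\ref{cor:acu}).
\end{enumerate}

The decision procedure is a proof search, and we give no complexity bound. Its correctness proof adapts ideas from model theory. Closed sets are modelled on the self-sufficient sets of Hrushovski's fusion~\cite{Hrushovski} and on their use by Baldwin and Shelah~\cite{BaldwinShelah}. Tameness forbids a special case of Shelah's tree property~\cite{Shelah}, and Lemma~\ref{lem:indep} is an analogue of the existence of non-forking extensions.

\paragraph*{Organisation.} Section~\ref{sec:prelim} fixes the language and describes the ground term algebra. Section~\ref{sec:sem} defines tameness, states the dichotomy and proves its negative half. Section~\ref{sec:tame} proves the positive half, and Section~\ref{sec:modules} applies it to commutativity and modules. Section~\ref{sec:disc} discusses associative theories and open questions, and Section~\ref{sec:concl} concludes.

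\section{Preliminaries}\label{sec:prelim}

We use standard facts about nominal sets~\cite{Pitts} and model theory~\cite{Hodges}.

\paragraph*{Syntax.} Let $\A$ be a countably infinite set of atoms and $\Sigma$ a finite signature. Nominal terms are given by
\[ s,t ::= a\mid \pi\cdot X\mid [a]t\mid \mathtt f(t_1,\dots,t_n), \]
where $a\in\A$, $X$ is a variable, $\pi$ is a finite permutation of $\A$ and $\mathtt f\in\Sigma$.

\paragraph*{Theories.} A \emph{theory} $\E$ is a set of equations between first-order terms, that is, terms built from variables and symbols of $\Sigma$. It is \emph{trivial} if it entails $X=Y$. We write $\F$ for the ground nominal terms modulo the least congruence containing $\alpha$-equivalence and the instances of $\E$. This is a nominal set, and $a\#t$ means $a\notin\supp(t)$. It is \emph{strong} if $\pi\cdot t=t$ holds only when $\pi$ fixes $\supp(t)$ pointwise.

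A \emph{decomposition} of $\E$ is a presentation $\E=\mathtt P\cup\E_1\cup\dots\cup\E_k$, with $k\geq 1$, over a partition $\Sigma=\Sigma_0\sqcup\dots\sqcup\Sigma_k$ into possibly empty parts. Each $\E_i$ is a non-trivial theory over $\Sigma_i$. The symbols of $\Sigma_0$ are called \emph{constructors}, and $\mathtt P$ consists of \emph{permutative} axioms $\mathtt f(X_1,\dots,X_n)=\mathtt f(X_{\rho(1)},\dots,X_{\rho(n)})$ for constructors. The permutations $\rho$ given for $\mathtt f$ generate a group $G_{\mathtt f}$, which is trivial for a free symbol. Every non-trivial theory has the \emph{plain} decomposition, with $k=1$ and $\Sigma_0=\emptyset$.

\paragraph*{Constraints and Problems.} Nominal equational problems are the formulas
\[ \Phi ::= s=t\mid a\#t\mid \pi\fix t\mid \mathtt{atom}(t)\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists X.\Phi\mid\new a.\Phi. \]
Variables range over $\F$. The constraint $\pi\fix t$ means $\pi\cdot t=t$, and $\mathtt{atom}(t)$ means that $t$ equals an atom. The formula $\new a.\Phi$ holds if $\Phi$ holds with $a$ replaced by any of cofinitely many atoms. We write $\Nom(\E)$ for the set of true problems without free variables. Solvability and validity of open problems reduce to $\Nom(\E)$.

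\begin{lemma}\label{lem:new}
A problem without free variables can be effectively transformed into an equivalent one without $\new$.
\end{lemma}
\begin{proof}
Rename the $\new$-bound atoms apart from each other and from all other atoms. Obtain $\Phi^\circ$ from $\Phi$ by restricting each $\exists X.\Psi$ to values for which the atoms $\new$-bound in $\Psi$ are fresh, and then deleting every $\new$. We show by induction that $\Phi$ and $\Phi^\circ$ agree on valuations for which the atoms $\new$-bound in $\Phi$ are fresh. For $\new a.\Psi$, equivariance shows that any one fresh atom can be tested. For $\exists X.\Psi$, apply to a witness a permutation that swaps the atoms $\new$-bound in $\Psi$ with entirely new atoms. This fixes the other values and the other atoms of $\Psi$, so it yields a witness that meets the restriction.
\end{proof}

\subsection{The Ground Term Algebra}

In a free algebra on an infinite set $\Omega$, each element $t$ has a least finite set $\gen(t)\subseteq\Omega$ such that every permutation of $\Omega$ fixing $\gen(t)$ pointwise fixes $t$. This is the support of $t$, with $\Omega$ in the role of the atoms. The next lemma adds abstraction to the usual layered description of a disjoint union of theories (cf.~\cite{BS}).

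\begin{lemma}\label{lem:layers}
Fix a decomposition of $\E$. Then $\F$ is partitioned into permutation-invariant classes, called \emph{heads}: the atoms, the abstractions, the elements $\mathtt f(\bar s)$ for each constructor $\mathtt f$, and sets $H_1,\dots,H_k$. Moreover:
\begin{enumerate}
\item Distinct atoms are distinct in $\F$. We have $[a]s=[a]t$ iff $s=t$, and, for $a\neq b$, $[a]s=[b]t$ iff $b\#s$ and $t=(a\ b)\cdot s$. For a constructor, $\mathtt f(\bar s)=\mathtt f(\bar t)$ iff an element of $G_{\mathtt f}$ rearranges $\bar s$ into $\bar t$.
\item $\F$ is the free $\E_i$-algebra on $\Omega_i=\F\setminus H_i$. Writing $\gen_i$ for the corresponding map $\gen$, we have $\supp(t)=\bigcup_{x\in\gen_i(t)}\supp(x)$.
\item There is a permutation-invariant \emph{rank} $\F\to\mathbb N$ for which $[a]s$ lies above $s$, a constructor term lies above its arguments, and $t\in H_i$ lies above all elements of $\gen_i(t)$.
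\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_i(Y)$ be the free $\E_i$-algebra on $Y$. It contains $Y$, since $\E_i$ is non-trivial. Put $F^0=\A$ and $H_i^0=\emptyset$. Let $F^{n+1}$ be the disjoint union of $\A$, the nominal set $[\A]F^n$ of abstractions, the sets $(F^n)^r/G_{\mathtt f}$ for constructors $\mathtt f$ of arity $r$, and the sets
\[H_i^{n+1}=T_i(F^n\setminus H_i^n)\setminus(F^n\setminus H_i^n).\]
These constructions preserve equivariant injections. For the last one, this is because an injection between non-empty sets has a left inverse. So the $F^n$ form an increasing chain.

The union $F^\omega$ has the heads, properties (i) and (iii), and the freeness in (ii); the rank of an element is the first stage that contains it. In particular $F^\omega$ is a model of $\E$ and of $\alpha$-equivalence, and evaluation is a surjection $\F\to F^\omega$. Recursion on $n$ gives a homomorphism $F^\omega\to\F$ that is a left inverse of evaluation. Hence $\F\cong F^\omega$.

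In the formula for $\supp(t)$, the inclusion $\subseteq$ holds because a permutation fixing $\gen_i(t)$ pointwise fixes $t$. The inclusion $\supseteq$ holds because $\gen_i$ is equivariant and the support of a finite set is the union of the supports of its members.
\end{proof}

\section{Semantics}\label{sec:sem}

\subsection{Profiles and Binder-free Algebras}

Fix a decomposition and a finite set $A\subseteq\A$. Let $G$ be the group of permutations of $A$. From now on, \emph{orbit} and \emph{invariant} refer to $G$. The \emph{profile} of $t\in\F$ is the pair
\[ \bigl(\supp(t)\cap A,\ \{\pi\in G\mid\pi\cdot t=t\}\bigr). \]
It records the freshness and fixed-point constraints over $A$ that $t$ satisfies. If $\F$ is strong, the first component determines the second.

Write $\vac t$ for the vacuous abstraction $[c]t$, where $c\#t$. It has the same profile as $t$ and a higher rank. So every profile that occurs in $\F$ occurs in infinitely many orbits of abstractions.

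\begin{definition}[Binder-free Algebra]
The structure $\B_{i,A}$ has universe $\F$. Its language $L_i$ consists of the operations of $\Sigma_i$, the maps $t\mapsto\pi\cdot t$ for $\pi\in G$, the predicates $a\#t$ for $a\in A$, and a predicate for the set $\Omega_i$ of \emph{generators}.
\end{definition}

Thus $\B_{i,A}$ is the free $\E_i$-algebra on a set of constants permuted by $G$. Up to isomorphism it is determined by $\E_i$ and the finite list of profiles that occur. For a tuple or set $\bar v$, let $\inp_i(\bar v)$ be the union of the orbits that meet $\gen_i(v)$ for some $v$ in $\bar v$. We omit $i$ when it is fixed.

\begin{lemma}\label{lem:sym}
\begin{enumerate}
\item A permutation of $\Omega_i$ that commutes with $G$ and preserves profiles extends to an automorphism of $\B_{i,A}$. If it fixes $\inp(\bar v)$ pointwise, the automorphism fixes $\bar v$.
\item Generators outside $\inp(\bar v)$ with the same profile satisfy the same $L_i$-formulas over $\bar v$. Hence a set of generators definable over a tuple $\bar v$ is finite iff it is contained in $\inp(\bar v)$.
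\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from Lemma~\ref{lem:layers}(ii). If $x,y$ have the same profile and lie in different orbits, apply (i) to the map that exchanges $\pi\cdot x$ and $\pi\cdot y$ for all $\pi\in G$. If they lie in the same orbit, pass through a third generator.
\end{proof}

\subsection{Tame Theories}

\begin{definition}[Ladder]
Let $\varphi(\bar p,\bar z,x)$ be an $L_i$-formula. A \emph{ladder} of length $n$ for $\varphi$ consists of tuples $\bar p,\bar z_1,\dots,\bar z_n$ and generators $x_1,\dots,x_n$ such that, for every $m\leq n$:
\begin{enumerate}
\item only finitely many generators $x$ satisfy $\varphi(\bar p,\bar z_m,x)$, and $x_m$ is one of them;
\item $x_m\notin\inp(\bar z_1,\dots,\bar z_m,x_1,\dots,x_{m-1})$.
\end{enumerate}
The structure $\B_{i,A}$ is \emph{tame} if the ladders for each formula have bounded length.
\end{definition}

Intuitively, $\bar p$ is a store, $\bar z_m$ is a query, and $x_m$ is an answer that was not already present in the conversation. Tameness says that a fixed way of querying extracts boundedly many such answers.

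For the plain decomposition we write $\B_A$ for $\B_{1,A}$. We call $\E$ \emph{tame} if every $\B_A$ is tame, and we put $\Base(\E)=\{(A,\sigma)\mid\B_A\models\sigma\}$. The generators of $\B_A$ are defined by the problem $\mathtt{atom}(X)\vee\new c.\exists Y.\,X=[c]Y$. So every formula about $\B_A$ can be written as a nominal equational problem.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\E$ be a non-trivial first-order equational theory over a finite signature.
\begin{enumerate}
\item If $\E$ is not tame, then the first-order theory of $(\mathbb N,+,\times)$ is many-one reducible to $\Nom(\E)$.
\item If $\E$ is tame, then $\Nom(\E)$ is Turing equivalent to $\Base(\E)$.
\end{enumerate}
In particular, $\Nom(\E)$ is decidable if and only if $\E$ is tame and $\Base(\E)$ is decidable.
\end{theorem}

\subsection{Decidability Failure}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\varphi(\bar p,\bar z,x)$ have arbitrarily long ladders in $\B_A$. Subsequences of ladders are ladders, so we may assume that all the $x_m$ have the profile of one ground term $g$. We define pairs and finite sets.

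\emph{Pairs.} By Lemma~\ref{lem:sym}, the $x_m$ lie in distinct orbits inside $\inp(\bar p)$. So some element depends on $r\geq2$ generators. Substitute one of these for the generators on which it does not depend. This gives a first-order term $\mathtt m$ with $\gen(\mathtt m(y_1,\dots,y_r))=\{y_1,\dots,y_r\}$ for all distinct generators $y_j$. Choose $b\notin A$, write $[b]^j$ for $j$-fold abstraction, and put
\[ \mathtt q(t)=\mathtt m([b]t,[b]^2t,\dots,[b]^rt),\qquad
\langle s,t\rangle=\mathtt m([b]\mathtt q(s),[b]^2\mathtt q(t),\dots,[b]^r\mathtt q(t)). \]
The element $\mathtt q(t)$ is not a generator, and it determines $t$. Hence $[b]^j\mathtt q(t)$ determines $j$ and $t$, and $\langle s,t\rangle$ determines $s$ and $t$. The pair has higher rank than both. Longer tuples are coded by iteration.

\emph{Codes.} Let $A=\{a_1,\dots,a_l\}$, and call $\mathtt c(t)=[b]\langle g,[a_1]\cdots[a_l]t\rangle$ a \emph{code}. Pairing and $[b]$ are injective and commute with all permutations that fix $b$. Therefore $\mathtt c(t)$ is a generator with the profile of $g$, and different $t$ give different orbits. Also, $\mathtt c(t)$ has higher rank than $t$.

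\emph{Finite sets.} Define
\[ y\mathrel\varepsilon\bar p\quad\Longleftrightarrow\quad
\exists\bar z,w.\ \varphi(\bar p,\bar z,\mathtt c\langle y,w,\bar z\rangle)\wedge\neg\varphi(\bar p,\bar z,\mathtt c\langle\bar p,\bar z\rangle). \]
Suppose this holds. By rank, the second code is outside $\inp(\bar p,\bar z)$, so by Lemma~\ref{lem:sym} the first is inside. By rank again, the first is outside $\inp(\bar z)$, so it lies in $\inp(\bar p)$. Thus each $\bar p$ has finitely many $\varepsilon$-members.

Conversely, let $y_1,\dots,y_n\in\F$, and take a ladder of length $n$. No generator $\vac\vac t$ is in the orbit of a code. So, after applying an automorphism, we may assume that $\inp$ of the ladder contains no code. For $m=1,\dots,n$ in turn, choose $w_m$ of higher rank than every entry of the current ladder, and apply to the ladder the automorphism that exchanges the orbits of $x_m$ and $\mathtt c\langle y_m,w_m,\bar z_m\rangle$. This step fixes $\bar z_1,\dots,\bar z_m,x_1,\dots,x_{m-1}$. At the end, $x_m=\mathtt c\langle y_m,w_m,\bar z_m\rangle$ for all $m$, and these are the only codes in $\inp(\bar p)$. The generators satisfying $\varphi(\bar p,\bar z_m,x)$ all lie in $\inp(\bar p,\bar z_m)$, so $\mathtt c\langle\bar p,\bar z_m\rangle$ is not among them. Hence the $\varepsilon$-members of $\bar p$ are exactly $y_1,\dots,y_n$.

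\emph{Arithmetic.} We can now quantify over finite relations on $\F$. Represent $n$ by $[b]^nb$. An element is a numeral iff it belongs to a finite set in which every member other than $b$ is $[b]s$ for a member $s$. The graphs of addition and multiplication are defined in the same way, by finite sets of triples that obey the recursion equations.
\end{proof}

\section{Recovering Decidability: Tame Theories}\label{sec:tame}

We have seen that $\Base(\E)$ reduces to $\Nom(\E)$. So Theorem~\ref{thm:main}(ii) follows from the next result, applied to the plain decomposition.

\begin{theorem}[Combination]\label{thm:transfer}
Let $\E=\mathtt P\cup\E_1\cup\dots\cup\E_k$ be a decomposition in which every $\B_{i,A}$ is tame. Then $\Nom(\E)$ is decidable with an oracle for $\{(i,A,\sigma)\mid\B_{i,A}\models\sigma\}$.
\end{theorem}

\subsection{Nonstandard Term Algebras}\label{sec:nonstd}

By Lemma~\ref{lem:new}, it suffices to decide problems without $\new$. Let $A$ contain the atoms of such a problem. The problem is then a sentence about the structure $\mathfrak F_A$ on $\F$ whose language consists of $L_1,\dots,L_k$, the constructors, a predicate for each head, and the constant $a$ and operation $[a]$ for each $a\in A$.

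Let $\mathsf S_A$ be the following axiom system. It contains ZFC without the power set axiom, and $k$ constants that are asserted to be non-trivial theories over $\Sigma_1,\dots,\Sigma_k$. From these constants and $\mathtt P$ one defines formal versions of $\mathfrak F_A$ and $\B_{i,A}$. For every sentence $\sigma$ true in the actual $\B_{i,A}$, a further axiom asserts $\sigma$ of the formal version.

The system $\mathsf S_A$ can be enumerated from the oracle, uniformly in $A$. The hereditarily countable sets, with the actual $\E_i$, form a model in which the formal $\mathfrak F_A$ is the actual one. We will show that the versions of $\mathfrak F_A$ in any two models of $\mathsf S_A$ are elementarily equivalent. By G\"odel's completeness theorem, $\mathsf S_A$ then proves or refutes each sentence about $\mathfrak F_A$, and a search for proofs gives the correct answer.

After passing to elementary extensions, we may take the two models to be $\aleph_1$-saturated. Let $M$ and $M'$ be their versions of $\mathfrak F_A$. Viewed from outside, these are ordinary $\aleph_1$-saturated structures, and they agree on $L_i$-sentences for each $i$. Lemmas~\ref{lem:layers} and~\ref{lem:sym} hold inside the two models. We call a set \emph{hyperfinite} if it belongs to the model and is finite in the model's sense. Thus $\inp_i(t)$ is hyperfinite, ranks may be nonstandard, and by saturation every countable subset of $M$ lies in a hyperfinite one. The words \emph{finite}, \emph{tuple} and \emph{formula} keep their ordinary meaning. Everything we prove for $M$ also holds for $M'$.

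\subsection{Generators}

Fix $i$ and work in the $L_i$-reduct of $M$. Let $\acl_i(Z)$, or just $\acl(Z)$, be the union of the finite sets that are $L_i$-definable over $Z$. We write $\exists^\infty x$ for ``there are infinitely many generators $x$''. A formula $\delta(\bar v,x)$ is \emph{algebraic} if in $\B_{i,A}$ it defines a finite set of generators for every $\bar v$.

\begin{lemma}\label{lem:gen}
\begin{enumerate}
\item Every hyperfinite definable set of generators is finite. The quantifier $\exists^\infty$ is first-order expressible, by the same formulas in $\B_{i,A}$, $M$ and $M'$. Also, $\Omega_i\cap\acl(Z)\subseteq\inp(Z)$.
\item Let $h\colon Z\to M'$ be $L_i$-elementary, where $Z\subseteq M$. If $x\notin\acl(Z)$ and $x'\notin\acl(h(Z))$ are generators with the same profile, then $h\cup\{x\mapsto x'\}$ is $L_i$-elementary.
\item If $Z$ is invariant, then $\Omega_i\cap\acl(Z)\subseteq Z\cup\acl(Z\cap H_i)$.
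\end{enumerate}
\end{lemma}
\begin{proof}
(i) Ladders with empty $\bar z$ show that the finite sets of generators defined in $\B_{i,A}$ by one formula have bounded size. By Lemma~\ref{lem:sym}, each $\varphi(\bar v,x)$ therefore has a number $N$ with the following property: for every $\bar v$ and every profile, at most $N$ generators of that profile satisfy $\varphi$, or at most $N$ falsify it. This is an $L_i$-sentence, so it holds in $M$. There the generators of a given profile form a set that is empty or not hyperfinite. The first two claims follow, and Lemma~\ref{lem:sym} gives the third. It also follows that the generators in $\acl(Z)$ are exactly the solutions of algebraic formulas with parameters in $Z$.

(ii) By the property just stated, $\varphi(\bar v,x)$ holds for $\bar v$ in $Z$ iff infinitely many generators with the profile of $x$ satisfy it. This condition is preserved by $h$.

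(iii) We remove generators from the parameters one at a time. Suppose $\delta(\bar v,y,x)$ holds, where $\delta$ is algebraic, $y$ is a generator and $x\notin Gy$. We show that $x\in\acl(\bar v)$. Define two sets of generators over $\bar v$:
\[ P=\{x'\mid\exists^\infty y'.\,\delta(\bar v,y',x')\},\qquad
Q=\{y'\mid\exists x'\notin P\cup Gy'.\,\delta(\bar v,y',x')\}. \]
If $x'\in P\setminus\inp(\bar v)$, choose a witness $y'\notin\inp(\bar v,x')$. Then $x'\notin\inp(\bar v,y')$, contradicting (i). If $y'\in Q\setminus\inp(\bar v)$, then its witness $x'$ lies in $\inp(\bar v)$ by (i). So $y'\notin\inp(\bar v,x')$, and Lemma~\ref{lem:sym} gives $x'\in P$, a contradiction. Hence $P$ and $Q$ lie in $\inp(\bar v)$ and are finite. Finally, $x\in P$ or $y\in Q$, and in both cases $x\in\acl(\bar v)$.
\end{proof}

A \emph{pattern} is a finite word $\delta_1\cdots\delta_n$ of algebraic formulas $\delta_m(\bar p,\bar z,x)$, where the length of $\bar z$ may vary. A \emph{chain} for $\bar p$ with this pattern is a sequence of pairs $(\bar z_m,x_m)$ satisfying $\delta_m(\bar p,\bar z_m,x_m)$. The chain is \emph{generic over} $K$ if $x_m\notin\acl(K,\bar z_{\leq m},x_{<m})$ for all $m$. It \emph{avoids} $W$ if $x_m\notin W\cup\inp(\bar z_{\leq m},x_{<m})$ for all $m$. Both properties pass to subsequences, and a chain that avoids $\inp(K)$ is generic over $K$.

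\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item Let $\psi(\bar p)$ be a formula over $K$ and let $W$ be hyperfinite. If some solution of $\psi$ has a chain generic over $K$, then some solution of $\psi$ has a chain with the same pattern that avoids $W$.
\item For each $\delta$, the number of occurrences of $\delta$ in the pattern of a generic chain is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
A generic chain yields, working from the last pair to the first,
\[ \exists\bar z_1\exists^\infty x_1\cdots\exists\bar z_n\exists^\infty x_n\exists\bar p.\ \psi(\bar p)\wedge\textstyle\bigwedge_m\delta_m(\bar p,\bar z_m,x_m). \]
Now choose witnesses from left to right. By Lemma~\ref{lem:gen}(i), each $x_m$ can be chosen outside any hyperfinite set. This proves (i). For (ii), keep only the pairs with letter $\delta$ and take $\psi$ to be true. The displayed formula is then an $L_i$-sentence, so it holds in $\B_{i,A}$. Choosing witnesses there in the same way gives a ladder for $\delta$, whose length is bounded by tameness.
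\end{proof}

The next lemma realises a type without revealing anything new about a given hyperfinite set.

\begin{lemma}\label{lem:indep}
Let $K\subseteq W$, where $K$ is countable, $W$ is hyperfinite and $\inp(W)\subseteq W$. Every complete $L_i$-type $q(u)$ over $K$ has a realisation $u$ such that, for all $Z\subseteq W$,
\[ W\cap\Omega_i\cap\acl(K\cup Z\cup\{u\})\subseteq\acl(K\cup Z). \]
\end{lemma}
\begin{proof}
Call a pattern \emph{possible} if some realisation of $q$ has a chain with this pattern that is generic over $K$. Enumerate the algebraic formulas $\delta(u,\bar z,x)$ as $\gamma_1,\gamma_2,\dots$, and let $w_0$ be the empty pattern. Among the possible patterns that contain $w_{n-1}$ as a subsequence, choose $w_n$ with the most occurrences of $\gamma_n$. The maximum exists by Lemma~\ref{lem:chain}(ii).

We require that $u$ realise $q$ and that, for every $n$, it have a chain with pattern $w_n$ avoiding $W$. Each of these countably many conditions is a formula of the ambient model of $\mathsf S_A$. They are finitely satisfiable by Lemma~\ref{lem:chain}(i), because each $w_n$ contains the earlier patterns. So saturation provides such a $u$.

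Suppose that $x$ violates the inclusion. Then $\gamma_n(u,\bar z,x)$ holds for some $n$ and some $\bar z$ in $K\cup Z$, and $x\notin\acl(K,\bar z)$. Put $(\bar z,x)$ in front of the chain with pattern $w_n$. Since $\inp(K,\bar z,x)\subseteq W$, the result is generic over $K$. So $\gamma_nw_n$ is possible, contradicting the choice of $w_n$.
\end{proof}

\subsection{Closed Sets}

We now use the whole language. An element $s$ is a \emph{child} of $t$ if $t=[a]s$ with $a\in A$, or if $t=\mathtt f(\dots,s,\dots)$ for a constructor $\mathtt f$. An element has finitely many children, and its head and profile determine whether it has any. In particular, an abstraction whose support contains $A$ has none. The \emph{inputs} of $t$ are the elements of $\inp_i(t)$ if $t\in H_i$, and the children of $t$ otherwise. Inputs have lower rank than $t$.

\begin{definition}[Closed Set]
For an invariant set $Z\subseteq M$, let
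\[ \dep(Z)=\{\text{children of elements of }Z\}\ \cup\ \bigcup_{i=1}^k\bigl(\Omega_i\cap\acl_i(Z\cap H_i)\bigr). \]
An invariant set $C$ is \emph{closed} if it contains every finite invariant set $S$ with $S\subseteq\dep(C\cup S)$.
\end{definition}

The set $\dep(Z)$ is invariant and consists of inputs of elements of $Z$. If $C$ is closed, then $\dep(C)\subseteq C$. The definition also covers circular dependencies.

\begin{example}
Let $A=\{a\}$ and let $\E_1$ be the theory of exclusive or. Take $t\in H_1$ with $t\neq0$, and put $c=t+[a]t$. The generator $[a]t$ is definable from $c$ and $t$, while $t$ is a child of $[a]t$. So every closed set containing $c$ contains both.
\end{example}

We need finite approximations of this notion. For a finite set $\Delta$ of algebraic formulas, let $\dep_\Delta(Z)$ consist of the children of elements of $Z$, together with the orbits of the solutions of the $L_i$-formulas in $\Delta$ with parameters in $Z\cap H_i$, for all $i$. A \emph{test} is a triple $\theta=(B,\Delta,n)$, where $B$ is a finite invariant set and $n\geq|G|$. A \emph{$\theta$-set} is a non-empty invariant set $S$ with $|S|\leq n$ and $S\subseteq\dep_\Delta(B\cup S)$. This is a first-order condition over $B$. If an invariant set $C$ is not closed, then there is a test $\theta$ with $B\subseteq C$ and a $\theta$-set disjoint from $C$: take $S\setminus C$ for an offending $S$.

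\begin{lemma}\label{lem:closed}
The set $A$ is closed, and so is every elementary substructure of $M$.
\end{lemma}
\begin{proof}
If $S\subseteq\dep(A\cup S)$ is finite and non-empty, an element of maximal rank in $S$ must be an input of an atom. Atoms have no inputs, so $A$ is closed.

Suppose that $D\preceq M$ is not closed. Take a test $\theta=(B,\Delta,n)$ with $B\subseteq D$ and a $\theta$-set disjoint from $D$. By elementarity, $D$ contains infinitely many pairwise disjoint $\theta$-sets $S_1,S_2,\dots$. Choose $x_m\in S_m$ of maximal rank. It is not a child of an element of $S_m$, and only finitely many $x_m$ are children of elements of $B$.

So, after moving each $x_m$ within its orbit and passing to an infinite subsequence, we have $\delta(\bar p,\bar z_m,x_m)$ for a fixed algebraic $L_i$-formula $\delta$, a fixed $\bar p$ in $B$, and tuples $\bar z_m$ in $S_m\cap H_i$. Take any finite number of these pairs and order them by the rank of $x_m$. Then $x_m\notin\inp_i(\bar z_{\leq m})$ by rank, and $x_m\notin\inp_i(x_{<m})$ by disjointness. We obtain arbitrarily long generic chains with the single letter $\delta$, contradicting Lemma~\ref{lem:chain}(ii).
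\end{proof}

\subsection{From $M$ to $M'$ and Back}

A \emph{partial isomorphism} is a bijection between invariant subsets of $M$ and $M'$ containing $A$ that is $L_i$-elementary for each $i$, preserves heads, and preserves and reflects the equations $t=[a]s$ and $t=\mathtt f(\bar s)$ among its elements, for $a\in A$ and constructors $\mathtt f$. Such a map preserves profiles, so it is the identity on $A$.

An invariant set $K\subseteq M'$ is \emph{guarded} if it lies in a countable closed set $C$ such that every element of $C\setminus K$ is an abstraction with no child in $K$. Countable closed sets are guarded.

\begin{lemma}\label{lem:step}
Let $h\colon U\to K$ be a partial isomorphism with $K$ guarded, and let $u\in M\setminus(U\cup\dep(U))$. Then $h$ extends to a partial isomorphism on $U\cup Gu$ with guarded image.
\end{lemma}
\begin{proof}
Let $C$ witness that $K$ is guarded. Choose a hyperfinite invariant set $W\supseteq C$ that contains the inputs of its elements. Let $N$ exceed all ranks in $W$ by a nonstandard amount, and call the elements $\vac^nt$ with $n\geq N$ \emph{spare}. Every profile that occurs in $M$ occurs in $M'$, and its spare elements do not form a hyperfinite set. The only possible child of $\vac s$ is $s$. So everything reached from a spare element by finitely many child steps is an abstraction outside $W$.

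\emph{Choice of the image.} We choose $u'\notin C$, with the head and profile of $u$, such that its inputs outside $W$ are spare and
\begin{equation}\label{eq:star}
W\cap\dep(B\cup Gu')\subseteq K\cup\dep(B)\quad\text{for all invariant $B$ with }K\subseteq B\subseteq W.
\end{equation}

\begin{itemize}
\item Suppose $u\in H_i$. Transport the $L_i$-type of $u$ over $U$ along $h$, and realise it by an element $u'$ given by Lemma~\ref{lem:indep}. By Lemma~\ref{lem:sym}(i), applied inside the model, some $L_i$-automorphism fixes $W$ pointwise and moves $\inp_i(u')\setminus W$ to spare elements. Replace $u'$ by its image, which still satisfies Lemma~\ref{lem:indep}. We have $u'\notin K$, and $u'$ is not an abstraction, so $u'\notin C$.

For~\eqref{eq:star}, only the $i$th part of $\dep$ matters. A generator in $W\cap\acl_i((B\cap H_i)\cup Gu')$ lies in $\acl_i(K\cup(B\cap H_i))$. By Lemma~\ref{lem:gen}(iii), it lies in $K$ or in $\acl_i(B\cap H_i)$.

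\item Suppose $u=\mathtt f(\bar v)$ for a constructor $\mathtt f$, or $u=[a]v$ with $a\in A$. Extend $h$ to an injection $e$ that commutes with $G$, preserves profiles, and sends the children of elements of $Gu$ that are outside $U$ to spare elements. Put $u'=\mathtt f(e(\bar v))$ or $u'=[a]e(v)$. By Lemma~\ref{lem:layers}(i), $u'$ has the profile of $u$, and $e$ matches the ways of writing $\pi\cdot u$ and $\pi\cdot u'$ in terms of their children.

If $u'$ has a spare child, then $u'\notin W$. Otherwise all its children lie in $K$. In that case $u'\notin K$ because $h$ reflects equations, and $u'\notin C\setminus K$ by the choice of $C$. Condition~\eqref{eq:star} holds because the children of $u'$ are spare or in $K$.

\item Otherwise $u$ is an atom outside $A$ or an abstraction without children. Take for $u'$ an atom outside $W$, or a spare element with the profile of $u$, respectively. Then $u'$ has no inputs and~\eqref{eq:star} is immediate.
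\end{itemize}

\emph{The extension is a partial isomorphism.} Map $\pi\cdot u$ to $\pi\cdot u'$. Since $u'\notin C$, we have $u'\notin K\cup\dep(K)$. If $u\in H_i$, the extension is $L_i$-elementary by construction. If $u\in\Omega_i$, then $u\notin\acl_i(U)$ and $u'\notin\acl_i(K)$ by Lemma~\ref{lem:gen}(iii), so Lemma~\ref{lem:gen}(ii) applies. On neither side is a new element a child of an old one or, by rank, of a new one. Equations that express a new element in terms of its children were dealt with above.

\emph{The image is guarded.} Let $Y$ be the set of inputs of elements of $Gu'$ that lie outside $W$. Let $Z$ be the closure of $Y$ under finitely many child steps, and let $Z_0$ be the corresponding closure of $Y\cap\dep(K\cup Gu')$. The elements of $Z$ are abstractions outside $W$ of lower rank than $u'$, and $Z_0$ is countable. Put
\[C^+=C\cup Gu'\cup Z_0.\]
The elements of $C^+\setminus(K\cup Gu')$ are abstractions, and their children lie in $C\setminus K$ or in $Z_0$. It remains to show that $C^+$ is closed.

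Let $S$ be finite, invariant and disjoint from $C^+$, with $S\subseteq\dep(C^+\cup S)$. We show that $S$ is empty. The set $W\cup Gu'\cup Z$ contains $C^+$ and the inputs of all its own elements. An element of maximal rank among the members of $S$ outside this set would be an input of an element inside it. So there is no such member, and $S\subseteq W\cup Z$.

Elements of $Z$ contribute to $\dep$ only their children, which are not in $W$. Hence~\eqref{eq:star}, with $B=C\cup(S\cap W)$, gives $S\cap W\subseteq\dep(C\cup(S\cap W))$. As $C$ is closed and disjoint from $S$, we get $S\cap W=\emptyset$.

So $S\subseteq Z$, and an element $s$ of maximal rank in $S$ would lie in $\dep(C^+)$. This set consists of $\dep(K\cup Gu')$, which lies in $W\cup Z_0$, and of children of elements of $C\cup Z_0$, which lie there too. Thus $s\in Z_0\subseteq C^+$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:forth}
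Let $h\colon C\to C'$ be a partial isomorphism between countable closed sets, and let $D\supseteq C$ be a countable elementary substructure of $M$. Then $h$ extends to a partial isomorphism on $D$ with closed image.
\end{lemma}
\begin{proof}
For a test $\theta=(B,\Delta,n)$ with $B\subseteq D$, let $D_\theta$ be the union of $B$ and all $\theta$-sets. It is definable, and it lies in the countable set $D$ because $D$ is closed. By saturation it is finite. It contains $\dep_\Delta(B)$, since each orbit in $\dep_\Delta(B)$ is a $\theta$-set. Write $h(\theta)=(h(B),\Delta,n)$. The image of an extension is closed provided that, for all such tests,
\begin{equation}\label{eq:dagger}
\text{every $h(\theta)$-set meets }h(D_\theta).
\end{equation}
These requirements, together with being a partial isomorphism, are countably many first-order conditions on the values $h(d)$. By saturation, it suffices to treat a finite invariant set $U\subseteq D\setminus C$, and to extend $h$ to $C\cup U$ so that~\eqref{eq:dagger} holds whenever $D_\theta\subseteq C\cup U$.

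Since $C$ is closed, a non-empty $U$ has an orbit disjoint from $\dep(C\cup U)$. Put that orbit last and repeat with the rest of $U$. In the resulting order, Lemma~\ref{lem:step} applies to each orbit in turn. We obtain $h\colon C\cup U\to K$ with $K$ guarded, say by $C^+$.

Let $D_\theta\subseteq C\cup U$ and let $S$ be an $h(\theta)$-set. Then $S\subseteq C^+$, because $C^+$ is closed. The elements of $S\setminus K$ are abstractions with no child in $K$, so
\[S\cap K\subseteq\dep_\Delta\bigl(h(B)\cup(S\cap K)\bigr).\]
If $S\cap K$ is non-empty, it is therefore the image of a $\theta$-set, and~\eqref{eq:dagger} holds.

If $S\cap K$ is empty, an element of maximal rank in $S$ lies in $\dep_\Delta(h(B))$. But $\dep_\Delta(B)$ lies in the domain of $h$, children correspond under $h$, and each algebraic formula has the same number of solutions on both sides. So $\dep_\Delta(h(B))=h(\dep_\Delta(B))\subseteq K$, a contradiction.
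\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Consider the partial isomorphisms between countable closed subsets of $M$ and $M'$. The identity on $A$ is one, by Lemmas~\ref{lem:gen}(ii) and~\ref{lem:closed}. By Lemmas~\ref{lem:closed} and~\ref{lem:forth}, each of them extends within the family to any given element of $M$ and, symmetrically, of $M'$. So they form a back-and-forth system, and $M$ and $M'$ are elementarily equivalent. By Section~\ref{sec:nonstd}, this proves the theorem.
\end{proof}

\section{Recovering Decidability: Commutativity and Modules}\label{sec:modules}

Let $R=\mathbb Z[\mathtt h_1,\dots,\mathtt h_r]/I$ be a non-zero finitely generated commutative ring. The theory $\mathtt{Mod}(R)$ has signature $+,-,0,\mathtt h_1,\dots,\mathtt h_r$. It states that the $\mathtt h_j$ are commuting endomorphisms of an abelian group and that $I$ acts as zero. For $R=\mathbb Z$ we get abelian groups, and for $R=\mathbb Z/2$ exclusive or. Over $\mathbb Z[\mathtt h_1,\dots,\mathtt h_r]$, and hence over $R$, one can decide whether a finite linear system is solvable and compute generators for the solutions of a homogeneous one (see~\cite{Aschenbrenner}).

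The following proof is in the style of quantifier elimination for modules~\cite{Baur}. It retains quantifiers over the generators, as in~\cite{CZ}.

\begin{lemma}\label{lem:mod}
If $\E_i=\mathtt{Mod}(R)$, then $\B_{i,A}$ is tame. Its first-order theory is decidable, uniformly in $A$ and the list of profiles that occur.
\end{lemma}
\begin{proof}
The algebra is the direct sum of the modules $R^o$, where $o$ ranges over the orbits of generators. Call a formula \emph{linear} if it is an existentially quantified conjunction of equations and freshness constraints. A linear formula defines a submodule, and it holds of a tuple iff it holds of the projection to every $R^o$. Call a formula \emph{restricted} if it is built from linear formulas by connectives and quantifiers over generators. Atomic formulas are equivalent to restricted ones. Below, $\bar y$ and $\bar w$ range over generators.

\emph{Elimination of $\exists u$.} Consider $\exists u.\,Q\bar y.\,\beta$, where $Q\bar y$ is a quantifier prefix and $\beta$ is a Boolean combination of linear formulas $\rho_j(\bar v,u,\bar y)$. Split into cases according to the set $J$ of those $j$ for which $\rho_j(\bar v,u,\bar w_j)$ holds for some $\bar w_j$, and quantify these witnesses in front. For $j\in J$, replace $\rho_j(\bar v,u,\bar y)$ in $\beta$ by the equivalent $\rho_j(\bar0,0,\bar y-\bar w_j)$. For $j\notin J$, replace it by falsity. Now $u$ occurs only in the case condition
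\[ \exists u.\ \rho(\bar v,u,\bar w)\wedge\bigwedge_{j\notin J}\neg\exists\bar y.\,\rho_j(\bar v,u,\bar y),
\qquad\text{where }\rho=\bigwedge_{j\in J}\rho_j(\bar v,u,\bar w_j). \]
Let $V$ and $V_j$ be the submodules defined by $\rho(\bar0,u,\bar0)$ and $\rho_j(\bar0,u,\bar0)$. We claim that the case condition is equivalent to the restricted formula
\[ (\exists u.\,\rho)\wedge\bigwedge_{j\notin J,\ V\subseteq V_j}\neg\exists\bar y.\,\exists u.\,(\rho\wedge\rho_j). \]
The forward implication holds because two solutions of $\rho$ differ by an element of $V$. For the converse, take a solution $u_0$ of $\rho$. For each $j\notin J$ with $V\not\subseteq V_j$, some element of $V\setminus V_j$ lies in a single summand $R^o$. Add to $u_0$ copies of this element in $|\bar y|+1$ isomorphic summands. Choose all these summands distinct, and such that $\bar v$ and $u_0$ vanish there. The resulting $u$ satisfies $\rho$. For each such $j$, any $\bar y$ vanishes in one of the summands chosen for $j$, and $\rho_j(\bar v,u,\bar y)$ fails there. The other $j\notin J$ are covered by the restricted formula. This proves the claim.

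\emph{Decidability.} The inclusion $V\subseteq V_j$ can be tested by linear algebra in the finitely many kinds of summand, so the elimination is effective. In a restricted sentence, Lemma~\ref{lem:sym} reduces each quantifier to finitely many cases: an element of an orbit already chosen, or a new generator of each profile. Evaluating a linear formula at given generators is again linear algebra.

\emph{Tameness.} Write $\varphi(\bar p,\bar z,x)$ as $Q\bar y.\,\beta$, with linear formulas $\rho_1,\dots,\rho_l$, and put $N=|\bar y|+1$. Let $O_j(\bar p,\bar z)$ be the set of orbits $o$ such that the projection of $(\bar p,\bar z,0,\bar0)$ to $R^o$ falsifies $\rho_j$. Call this set \emph{small} if it has at most $N$ members. If it is not small, $\rho_j$ fails for all generators $x,\bar y$. At an orbit outside $O_j(\bar p,\bar z)$, linearity makes $\rho_j(\bar p,\bar z,x,\bar y)$ equivalent to $\rho_j(\bar0,\bar0,x,\bar y)$. So the set of generators defined by $\varphi(\bar p,\bar z,x)$ is preserved by all exchanges of orbits outside the small sets. If it is finite, it is covered by the small sets.

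In a ladder, the orbit of each $x_m$ therefore belongs to a small set $O_j(\bar p,\bar z_m)$. Suppose that $m<m'$ use the same $j$. Both $\bar z_m$ and $\bar z_{m'}$ vanish at the orbit of $x_{m'}$, so that orbit belongs to $O_j(\bar p,\bar z_m)$ too. Hence each $j$ is used at most $N$ times, and the ladder has length at most $lN$.
\end{proof}

\begin{theorem}\label{thm:app}
Let $\E$ be a union, over disjoint signatures, of permutative axioms and finitely many theories $\mathtt{Mod}(R_i)$, where the $R_i$ are non-zero finitely generated commutative rings. The finite signature may also contain free symbols. Then $\Nom(\E)$ is decidable.
\end{theorem}
\begin{proof}
Suppose first that there is at least one module theory. By Theorem~\ref{thm:transfer} and Lemma~\ref{lem:mod}, we need only compute the profiles. A profile with support part $S=\{a_1,\dots,a_n\}\subseteq A$ has stabiliser $\Gamma\times\mathrm{Sym}(A\setminus S)$ for some $\Gamma\leq\mathrm{Sym}(S)$. All such profiles occur. Indeed, the generator $g=\vac(\vac a_1+\vac^2a_2+\dots+\vac^na_n)$ has support $S$ and trivial stabiliser in $\mathrm{Sym}(S)$, so $\sum_{\pi\in\Gamma}\pi\cdot g$ has the required profile.

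If there is no module theory, take $k=1$ with $\Sigma_1$ and $\E_1$ empty. Then $\B_{1,A}$ is a $G$-set with infinitely many orbits of each profile that occurs. By Lemma~\ref{lem:sym}, its theory is decidable once these profiles are known. It is tame, because the $x_m$ of a ladder lie in distinct orbits of entries of $\bar p$.

To compute the profiles, start with those of atoms and close under the constructors and the abstractions $[a]$ with $a\in A$. The profile of a result is computable from the profiles of the arguments and the equations $\pi\cdot t_j=t_{j'}$ between them. There are finitely many such configurations, and each is realised, since there are infinitely many orbits of each profile. The closure stops because there are finitely many profiles. It misses nothing, because $[b]t$ has the profile of $t$ when $b\notin A$.
\end{proof}

\section{Discussion, Applications and Future Work}\label{sec:disc}

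For the theories of Theorem~\ref{thm:app}, one procedure decides ground unifiability, disunifiability and inclusion between the solution sets of two problems. It also decides whether a judgement $\Upsilon\vdash s=t$ or $\Upsilon\vdash\pi\fix t$ of~\cite{CFN} holds in the ground algebra, for an arbitrary fixed-point context $\Upsilon$.

\subsection{Associative Operators}

An axiom is \emph{regular} if its two sides contain the same variables. The next corollary places the classical obstructions of~\cite{Quine,Treinen} within the dichotomy.

\begin{corollary}\label{cor:assoc}
If all axioms of $\E$ are regular and $\E$ makes some binary symbol associative, then true arithmetic reduces to $\Nom(\E)$. This applies to A and AC, with or without a unit or idempotence.
\end{corollary}
\begin{proof}
By regularity, $\E$ is non-trivial, and all first-order terms over $\Omega_1$ that denote $p$ contain the same generators. So $\exists u,v.\ p=u*x*v$ holds for finitely many generators $x$. For $p=x_0*x_1*\dots*x_{n+1}$, with generators from distinct orbits, it holds for $x_1,\dots,x_n$. This is a ladder of length $n$ with empty $\bar z$, and Theorem~\ref{thm:main}(i) applies.
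\end{proof}

\begin{corollary}\label{cor:acu}
Let $\E$ be a theory over $\{+,0\}$ that contains the axioms of commutative monoids. If $\E$ entails $nX=0$ for some $n\geq1$, then $\Nom(\E)$ is decidable. Otherwise true arithmetic reduces to $\Nom(\E)$.
\end{corollary}
\begin{proof}
In a non-regular axiom, replace by $0$ all variables but one that occurs on only one side. This gives $nX=0$ with $n\geq 1$. So if no such identity holds, Corollary~\ref{cor:assoc} applies.

Otherwise let $n$ be least. If $n=1$, then $\F$ has one element. If $n>1$, each axiom $\sum m_jX_j=\sum m_j'X_j$ entails $|m_j-m_j'|X=0$ for all $j$, so $n$ divides $m_j-m_j'$. Hence $\E$ is equivalent to $\mathtt{Mod}(\mathbb Z/n)$, with $-X$ written as $(n-1)X$, and Theorem~\ref{thm:app} applies.
\end{proof}

\subsection{Strong Theories and Open Questions}

Tameness is independent of the strength condition of~\cite{CFN}. Ground terms modulo A form a strong nominal set, but A is not tame. Ground terms modulo C or exclusive or do not form a strong nominal set, yet both theories are tame by Theorems~\ref{thm:main} and~\ref{thm:app}. In our proofs, failure of strength only enlarges the finite list of profiles.

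Several questions remain. The proof search of Section~\ref{sec:nonstd} should be replaced by simplification rules that compute solved forms. We have not treated axioms that mention binders, or variables that stand for the atoms in abstractions and permutations. Finally, the negative results use quantifier alternation, so they say nothing about unification or other small fragments modulo theories that are not tame.

\section{Conclusion}\label{sec:concl}

For non-trivial first-order axioms over a finite signature, adding binders to equational problems either leaves the Turing degree unchanged or allows arithmetic to be encoded, according to whether the binder-free algebras are tame. Nominal equational problems with fixed-point constraints and arbitrary quantifier alternation are therefore decidable modulo commutativity, abelian groups, exclusive or and their disjoint combinations. Among varieties of commutative monoids, they are decidable exactly for the varieties of groups.

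\end{document}
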